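# Reachability Under Changing Uncertainty: Approximation in Time Polylogarithmic in the Horizon for a Fixed Number of Hidden States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of choosing, in advance, the most reliable route through a network whose edge failures depend on a hidden state with $d$ values. The state may change along the way, both at random and in response to the edges taken. For every fixed $d$, we find a walk of prescribed length $T$ whose reliability is within $\epsilon$ of optimal, in time polynomial in the size of the network, $1/\epsilon$ and $\log T$. The walk is returned in compressed form. Earlier rounding methods take time $T^{O(d)}$. In particular, the value of a probabilistic automaton with a fixed number of states can be approximated in polynomial time when the horizon is written in binary. On acyclic networks with $n$ vertices, we find a path of reliability at least $(1-1/n)\,OPT^{1+\epsilon}$ in time $f(d,\epsilon)$ times a fixed polynomial. We obtain the same guarantee for many hidden variables with $d$ values each, provided that the network and the graphical model jointly have bounded treewidth and the path does not influence the hidden variables. Without the last condition the problem is W[1]-hard.

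## 1 INTRODUCTION

This paper concerns finding a reliable path through a network whose failures are correlated by a hidden state. Chang and Amir [2007] introduced the problem for one hidden variable that takes one of $d$ values and never changes. They found a path of reliability $OPT^{1+\epsilon}$ in time $(n/\epsilon)^{O(d)}$, and they asked whether general graphical model structure could be exploited. We let every edge apply its own random transition to the hidden state, and we allow the network to have cycles. Our main result (Theorem 4.5) finds a walk of prescribed length $T$ and reliability at least $(1-\gamma)\,OPT^{1+\epsilon}$ in time

$$\mathrm{poly}(N)\cdot\left(\frac{d\log(T/\gamma)}{\epsilon}\right)^{O(d^3)},$$

where $N$ is the length of the input. The power that depends on $d$ is thus applied to $\log T$, where earlier methods apply it to $T$. Under the Exponential Time Hypothesis (ETH), the exponent must grow at least linearly with $d$ (Theorem 3.1).

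One application is to weighted automata and planning. The model includes finding the most probable string of a hidden Markov model, which is NP-hard [Lyngsø and Pedersen, 2002]. It also includes finding the word most likely to be accepted by a probabilistic automaton, that is, planning without observations. With no bound on the length of the word, even approximating this probability is undecidable [Condon and Lipton, 1989, Madani et al., 2003]. We show that for a fixed number of states, additive approximation takes polynomial time even at exponentially long horizons.

A second application is to routing with many hidden variables, the question left open by Chang and Amir. For acyclic networks we give fixed-parameter approximation schemes in two settings. In the first, the network is arbitrary and meets the hidden variables in the order of a narrow path decomposition. In the second, the network and the hidden variables jointly have small treewidth. The second scheme requires that the path not influence the hidden variables, and we show that this condition cannot be dropped unless FPT = W[1].

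Previous approximation methods for such problems round the vectors that arise in dynamic programming. Examples are belief grids [Lovejoy, 1991] and the schemes for marginal MAP and influence diagrams of bounded treewidth [de Campos, 2011, Mauá et al., 2012]. These methods charge an error to every step, so they need precision about $\epsilon/T$. The latter two schemes achieve the stronger guarantee $(1-\epsilon)OPT$, which by Theorem 3.1 is out of reach in fixed-parameter time. Recent work approximates unbounded-horizon values for adaptive agents whose hidden state is fixed, or is determined by its previous value and what is observed [Bordais and Raskin, 2026, Fijalkow et al., 2026]. Those models are incomparable with ours.

Our starting point is that a Markov chain with few states cannot accumulate rounding errors quickly. This is known for branching programs as the *coin problem*: programs of constant width can detect only a bias that is at least inverse polylogarithmic in their length [Brody and Verbin, 2010, Steinberger, 2013]. We borrow from that work the idea of reducing the width by a random restriction. We use it to prove a version with relative error and arbitrarily small transition probabilities (Theorem 3.4). Rounding along a decomposition of logarithmic depth is due, in another setting, to Lampis [2014]. To our knowledge, no earlier approximation algorithm for our problem is polynomial in $\log T$ for every fixed $d$.

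## 2 DEFINITIONS

Let $G=(V,E)$ be a directed graph with $n$ vertices, a source $s$ and a sink $t$. Loops and parallel edges are allowed. The hidden state takes values in $\{1,\dots,d\}$, where $d\ge2$, and has initial distribution $p$.

Each edge $e$ carries a nonnegative $d\times d$ matrix $M_e$ whose row sums are at most 1. If we cross $e$ in hidden state $i$, then with probability $M_e(i,j)$ the crossing succeeds and the new state is $j$. With the remaining probability it fails. The *reliability* of a walk $\pi=e_1\cdots e_m$ is

$$R(\pi)=p\,M_{e_1}\cdots M_{e_m}\mathbf 1 .$$

We are given a horizon $T\ge2$ in binary, and $OPT$ is the largest reliability of a walk from $s$ to $t$ with exactly $T$ edges. We assume that such a walk exists. All data are rational, and $N$ is the length of the input. The error parameters $\epsilon,\gamma$ are taken to be negative powers of 2. Walks are output in *compressed form*, as a list of rules, each naming an edge or the concatenation of two earlier rules.

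To allow at most $T$ edges, we put a loop with the identity matrix at $t$. Doing this in an acyclic network with $T=n$ gives the most reliable path problem. The model of Chang and Amir is the case in which, in addition, all matrices are diagonal.

Our algorithms use the following *normal form*. Add a first edge whose matrix has every row equal to $p$, and a last edge that sends every state to state 1. This increases $T$ by 2. Then add an absorbing state 0 that represents failure, so that every $M_e$ becomes a stochastic matrix of order $D=d+1$. Write $A(\pi)$ for the product of these matrices along $\pi$. If $\pi$ runs from the new source to the new sink, then

$$A(\pi)(1,1)=R(\pi),\qquad A(\pi)(1,0)=1-R(\pi), \tag{1}$$

and the other entries of row 1 are zero.

## 3 RESULTS

We first show which guarantees are out of reach. We then prove the stability theorem on which the algorithms rest.

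### 3.1 HARDNESS

Deciding whether a graph on $h$ vertices has a $k$-clique is W[1]-hard [Downey and Fellows, 1995]. Under ETH it cannot be done in time $f(k)h^{o(k)}$ for any computable $f$ [Chen et al., 2006].

**Theorem 3.1.** *The following problems are W[1]-hard with parameter $d$, and under ETH neither can be solved in time $f(d)N^{o(d)}$:*

*(a) finding a path of reliability at least $OPT/2$ in an acyclic network;*

*(b) distinguishing $OPT\ge0.9$ from $OPT\le0.1$ when $T$ is given in binary.*

Both reductions use one gadget. A *chain* is a network in which consecutive vertices are joined by bundles of parallel edges, called *stages*.

**Lemma 3.2.** *Given a graph $H$ on $\{1,\dots,h\}$ with at least one edge, and $2\le k\le h$, we can construct in polynomial time a chain with $2k+1$ hidden states such that $OPT=1/2$ if $H$ has a $k$-clique, and $OPT\le1/2-g$ otherwise. Here $g=1/(4k^2h^2)$.*

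*Proof.* For $x\in\{1,\dots,h\}$ define the nonnegative unit vector

$$u(x)=\left(\frac{h^2-x^2}{h^2+x^2},\ \frac{2hx}{h^2+x^2}\right).$$

For $x\ne y$ we have

$$1-\langle u(x),u(y)\rangle=\frac{2h^2(x-y)^2}{(h^2+x^2)(h^2+y^2)}\ge\frac1{2h^2}.$$

The hidden states are *done* and the pairs $(a,c)$ with $1\le a\le k$ and $c\in\{1,2\}$. The initial state is a uniformly random pair.

The chain begins with one stage for each $a$, whose edges choose a vertex $x_a$ of $H$. In this stage the state $(a,c)$ survives, unchanged, with probability $u_c(x_a)$.

Next comes one stage for each pair $\{a,b\}$, whose edges choose adjacent vertices $y_{ab},y_{ba}$ of $H$. Suppose that $j$ stages involving $a$ remain, counting this one. Then the state $(a,c)$ stays as it is with probability $1-1/j$, moves to *done* with probability $u_c(y_{ab})/j$, and otherwise fails. The state $(b,c)$ is treated symmetrically. In every stage, the states not mentioned survive unchanged.

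The state $(a,c)$ is tested in exactly one of its $k-1$ pair stages, chosen uniformly. Hence

$$R(\pi)=\frac1{2k(k-1)}\sum_{a\ne b}\langle u(x_a),u(y_{ab})\rangle .$$

This equals $1/2$ if $y_{ab}=x_a$ for all $a\neq b$, and it is at most $1/2-g$ otherwise. The equalities can all be met exactly when $H$ has a $k$-clique. □

*Proof of Theorem 3.1.* Put $r=2/g$ copies of the chain in series, joined by edges that redraw the hidden state from $p$. If $H$ has a $k$-clique, the optimum is $2^{-r}$. Otherwise it is at most $2^{-r}(1-2g)^r<2^{-r}/30$. The reliability of a given path can be computed exactly in polynomial time, so this proves (a).

For (b), call one pass through this network a *round*. Add two hidden states, *lost* and *won*, which the edges of a round leave unchanged, and let a failure lead to *lost* instead. Add an edge from the end of the round back to $s$. It sends *lost* to a fresh draw from $p$ and every other state to *won*. Finally, add an edge from $s$ to a new sink that succeeds only in the state *won*.

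Choose $T$ so that a walk makes exactly $3\cdot2^r$ rounds. Then $T$ has polynomially many bits. If the rounds have reliabilities $R_1,R_2,\dots$, the walk has reliability $1-\prod_i(1-R_i)$. So $OPT\ge1-e^{-3}>0.9$ if there is a $k$-clique, and $OPT\le3/30$ otherwise. Both reductions have $d\le2k+3$. □

### 3.2 STABILITY OF LONG PRODUCTS

For stochastic matrices of the same shape, let

$$\|A-B\|=\max_i\tfrac12\sum_j|A(i,j)-B(i,j)|.$$

We say that $A$ and $B$ are *$\delta$-close* if $e^{-\delta}A\le B\le e^{\delta}A$ entrywise. They are *$(\delta,\eta)$-close* if there are $\delta$-close stochastic matrices $\hat A,\hat B$ with $\|A-\hat A\|\le\eta$ and $\|B-\hat B\|\le\eta$.

**Lemma 3.3.** *The following hold for stochastic matrices.*

1. *$\|A_1\cdots A_m-B_1\cdots B_m\|\le\sum_\ell\|A_\ell-B_\ell\|$.*
2. *If $A_\ell,B_\ell$ are $(\delta_\ell,\eta_\ell)$-close for $\ell=1,2$, then $A_1A_2$ and $B_1B_2$ are $(\delta_1+\delta_2,\eta_1+\eta_2)$-close.*
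3. *If a random pair $A,B$ with finitely many outcomes is $(\delta,\eta)$-close with probability at least $1-\eta'$, then $\mathbb EA$ and $\mathbb EB$ are $(\delta,\eta+\eta')$-close.*
4. *If $A,B$ are $(\delta,\eta)$-close and $\delta\le1/2$, then $A\le e^\delta B+3\eta$ entrywise.*

*Proof.* Multiplication by a stochastic matrix on either side does not increase the distance. Replacing one factor at a time gives (1). Part (2) follows from (1) and nonnegativity. For (3), take $\hat A=\hat B$ to be any stochastic matrix on the exceptional event, and average. For (4), note that $A\le\hat A+\eta\le e^\delta\hat B+\eta\le e^\delta B+(1+e^\delta)\eta$. □

By part (2), a product of $T$ factors can magnify relative errors by at most a factor of $T$. The next theorem replaces $T$ by a power of $\log T$, at the price of a tiny additive error.

**Theorem 3.4.** *Let $\lambda\ge1$ and $K_D=(500D^2\lambda)^{D-1}$, and suppose that $K_D\delta\le1/2$. Let $m\le T$, and for $\ell=1,\dots,m$ let $M_\ell,M'_\ell$ be $\delta$-close stochastic matrices of order $D$. Then $M_1\cdots M_m$ and $M'_1\cdots M'_m$ are $(K_D\delta,\ 3DTe^{-\lambda})$-close.*

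*Proof.* We use induction on $D$. The case $D=1$ is trivial, so let $D\ge2$. Since $\delta\le1/2$, we have $e^\delta\le2$ and $e^\delta-1\le2\delta$. The idea is that a step can be random only to the extent that it can also merge two states, and after a merge only $D-1$ states are in use.

*Step 1: splitting off a common merge.* Fix $\ell$ and omit it from the notation. Let $\rho(i)$ be the position of a largest entry in row $i$ of $M$, so that $M(i,\rho(i))\ge1/D$. Call the transitions $i\to\rho(i)$ *usual*. If $\rho$ is a permutation, let $b=\max_i\,(1-M(i,\rho(i)))$. Otherwise let $b=1$. In both cases

$$1-M(i,\rho(i))\le b\quad\text{for all } i.$$

There is a map $\phi$ that is not onto and satisfies $M(i,\phi(i))\ge b/D$ for all $i$. If $\rho$ is not a permutation, take $\phi=\rho$. If it is, take a row that attains $b$ and redirect that row to its largest entry other than the usual one.

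Let $S$ be the 0–1 matrix of $\phi$, let $\beta=b/(4D)$, and define $Q,Q'$ by

$$M=\beta S+(1-\beta)Q,\qquad M'=\beta S+(1-\beta)Q'.$$

We have $\beta S\le M/4\le M'/2$. Hence $(1-\beta)Q\ge M/2$ and $(1-\beta)Q'\ge M'/2$. So $Q$ and $Q'$ are stochastic, with the same support as $M$. On this support, entry by entry,

$$\left|\ln\frac{Q}{Q'}\right|\le\frac{|Q-Q'|}{\min(Q,Q')}\le\frac{2|M-M'|}{\min(M,M')}\le4\delta. \tag{2}$$

At a usual entry we can say more. The rows of $M$ and $M'$ sum to 1, so $|M-M'|$ there is at most the sum of the differences at the other entries of the row. This sum is at most $2\delta b$. Also $\min(M,M')\ge1/(2D)$ at a usual entry. Therefore

$$\left|\ln\frac{Q(i,\rho(i))}{Q'(i,\rho(i))}\right|\le8D\delta b=32D^2\delta\beta. \tag{3}$$

Finally, under either $Q$ or $Q'$ and from any state, the probability of an unusual transition is at most $2b/(1-\beta)\le16D\beta$.

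*Step 2: light intervals.* Call an interval $I$ of indices *light* if $\sum_{\ell\in I}\beta_\ell\le\lambda$. Let $\kappa=164D^2\lambda$. We claim that for a light interval, the products $\prod_{\ell\in I}Q_\ell$ and $\prod_{\ell\in I}Q'_\ell$ are $(\kappa\delta,e^{-\lambda})$-close.

Fix a starting state, and let $P,P'$ be the two distributions of the trajectory over $I$. Let $Z$ count its unusual transitions. Under either distribution,

$$\mathbb E\,2^Z\le\prod_{\ell\in I}(1+16D\beta_\ell)\le e^{16D\lambda}.$$

By Markov's inequality, $Z>25D\lambda$ has probability at most $e^{-\lambda}$. For a trajectory in the common support with $Z\le25D\lambda$, (2) and (3) give

$$|\ln(P/P')|\le100D\lambda\delta+32D^2\lambda\delta\le\kappa\delta/2 .$$

Now condition both distributions on $Z\le25D\lambda$. This moves each by at most $e^{-\lambda}$ in total variation. The two normalizing constants are within a factor $e^{\kappa\delta/2}$ of each other, so the conditioned distributions are within a factor $e^{\kappa\delta}$ at every trajectory. Their distributions of the final state, one for each starting state, are the rows of the required matrices $\hat A,\hat B$.

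*Step 3: removing a state.* Mark each index $\ell$ independently with probability $\beta_\ell$. Form the product that has $S_\ell$ at the marked indices and $Q_\ell$ elsewhere. Its expectation is $M_1\cdots M_m$. With the same marks and $Q'_\ell$ in place of $Q_\ell$, the expectation is $M'_1\cdots M'_m$.

For each index, consider the shortest interval that starts there and is not light, if there is one. It contains no mark with probability at most $e^{-\lambda}$. So with probability at least $1-Te^{-\lambda}$, every interval without a mark is light.

Fix such a marking, with $r$ marks. The two products have the form

$$B_0S^{(1)}B_1\cdots S^{(r)}B_r\qquad\text{and}\qquad B'_0S^{(1)}B'_1\cdots S^{(r)}B'_r,$$

where $B_j,B'_j$ are products over light, possibly empty, intervals. By Step 2 we may replace each pair $B_j,B'_j$ by a $\kappa\delta$-close pair $\hat B_j,\hat B'_j$. This moves each of the two products by at most $(r+1)e^{-\lambda}\le2Te^{-\lambda}$. If $r=0$, the new products are $\kappa\delta$-close.

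Suppose $r\geq 1$. Each $S^{(j)}$ is the matrix of a map that is not onto. It therefore factors as $U_jV_j$, with stochastic matrices of shapes $D\times(D-1)$ and $(D-1)\times D$. Regroup the first product as

$$(\hat B_0U_1)\,(V_1\hat B_1U_2)\cdots(V_{r-1}\hat B_{r-1}U_r)\,(V_r\hat B_r),$$

and regroup the second in the same way. Corresponding factors are $\kappa\delta$-close, and the $r-1$ middle factors have order $D-1$. Moreover,

$$\kappa(K_{D-1}+2)\le3\kappa K_{D-1}\le K_D.$$

In particular $K_{D-1}\kappa\delta\le1/2$, so the induction hypothesis applies to the middle factors. Including the two end factors by Lemma 3.3(2), the new products are $(K_D\delta,\ 3(D-1)Te^{-\lambda})$-close.

The replacement of the $B_j$ adds $2Te^{-\lambda}$ to the second parameter. Averaging over the markings by Lemma 3.3(3) adds $Te^{-\lambda}$. This completes the induction. □

## 4 ALGORITHMS

We now use Theorem 3.4 to summarize every walk by a short signature, and we optimize over the signatures. In Sections 4.1 and 4.2 the network is in normal form, and $L=\lceil\log_2T\rceil$.

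### 4.1 SIGNATURES OF WALKS

Let $0<\alpha\le1/2$ and $0<\eta<1$ be accuracy parameters. Set

$$\lambda=\left\lceil\log_2\frac{20(L+1)DT}{\eta}\right\rceil,\qquad\tau=4^{-\lambda}.$$

Let $q$ be the least integer for which $\delta=D2^{-q}$ satisfies $(L+1)K_D\delta\le\alpha$.

We round a stochastic matrix $B$ to a stochastic matrix $[B]$ as follows. In each row, call the first largest entry the *pivot*. First replace every other entry that is smaller than $\tau$ by zero, and add its mass to the pivot. Call the result $B^\circ$. Then truncate every remaining non-pivot entry to its $q+1$ leading binary digits, again adding the lost mass to the pivot.

We have $\|B-B^\circ\|\le D\tau$. Truncation changes a non-pivot entry by a factor of at most $1+2^{-q}$. It adds at most $2^{-q}$ to the pivot, which is at least $1/D$. So $B^\circ$ and $[B]$ are $\delta$-close. Zero entries remain zero. The number of possible rounded matrices is at most

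$$\Sigma=\big(D(2\lambda2^q+1)\big)^{D^2}=\big(d\log(T/\eta)\big)^{O(d^3)}\alpha^{-O(d^2)}. \tag{4}$$

The *signature* of an edge is $\sigma(e)=[M_e]$. A walk $\pi$ of length $m\ge2$ splits into its first $\lfloor m/2\rfloor$ edges $\pi_1$ and the remainder $\pi_2$, and its signature is

$$\sigma(\pi)=[\sigma(\pi_1)\sigma(\pi_2)].$$

**Proposition 4.1.** *Every walk $\pi$ of length at most $T$ satisfies, entrywise,*

$$A(\pi)\le e^\alpha\sigma(\pi)+\eta\qquad\text{and}\qquad\sigma(\pi)\le e^\alpha A(\pi)+\eta .$$

*Proof.* The recursion that defines $\sigma(\pi)$ is a binary tree of depth at most $L$. Let $A_j$ be the matrix obtained by rounding only at the nodes of depth at least $j$. Then $A_0=\sigma(\pi)$ and $A_{L+1}=A(\pi)$.

Both $A_j$ and $A_{j+1}$ are products of at most $T$ stochastic matrices, one for each node of depth $j$ and one for each leaf of smaller depth. Corresponding factors are either equal or of the form $[B]$ and $B$. Replacing each such $B$ by $B^\circ$ moves $A_{j+1}$ by at most $DT\tau\le DTe^{-\lambda}$. Theorem 3.4 then shows that $A_j$ and $A_{j+1}$ are $(K_D\delta,\ 4DTe^{-\lambda})$-close. By Lemma 3.3(4),

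$$A_j\le e^{K_D\delta}A_{j+1}+12DTe^{-\lambda},$$

and the same holds with the two matrices exchanged. Chain these $L+1$ inequalities. The resulting factor is at most $e^\alpha$, and the additive term is at most $12e^\alpha(L+1)DTe^{-\lambda}\le\eta$. □

Let $\Lambda$ be the set of lengths obtained from $T$ by repeated splitting. At most two lengths occur at each depth, so $|\Lambda|\le2(L+1)$. For $m\in\Lambda$, let $\mathcal S_m(u,v)$ be the set of signatures of walks of length $m$ from $u$ to $v$.

**Proposition 4.2.** *All the sets $\mathcal S_m(u,v)$, with one compressed witness walk for each signature, can be computed in time $\mathrm{poly}(N,\Sigma)$.*

*Proof.* We use the following algorithm.

1. Let $\mathcal S_1(u,v)$ consist of the matrices $[M_e]$ for the edges $e$ from $u$ to $v$.
2. For each larger $m\in\Lambda$, in increasing order, let $\mathcal S_m(u,v)$ consist of all $[BB']$ with $B\in\mathcal S_{\lfloor m/2\rfloor}(u,x)$ and $B'\in\mathcal S_{\lceil m/2\rceil}(x,v)$ for some vertex $x$.
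3. When a signature first enters a set, record the edge or the pair that produced it.

Correctness follows from the definition of $\sigma$. There are $O(Ln^3\Sigma^2)$ matrix products, on numbers of $O(\lambda+q)$ bits. □

### 4.2 APPROXIMATION ALGORITHM

#### 4.2.1 A Special Case

When $OPT$ is not extremely small, it suffices to return the walk whose signature looks best.

**Theorem 4.3.** *A compressed walk $\pi$ of length $T$ from $s$ to $t$ with*

$$R(\pi)\ge OPT-\epsilon\min\{OPT,\,1-OPT\}-\gamma$$

*can be found deterministically in time $\mathrm{poly}(N)\,(d\log(T/\gamma))^{O(d^3)}\epsilon^{-O(d^2)}$.*

*Proof.* Take $\alpha=\epsilon/4$ and $\eta=\gamma/3$. Return a witness $\pi$ of the signature in $\mathcal S_T(s,t)$ whose $(1,1)$ entry is largest. Let $\pi^*$ be an optimal walk. Proposition 4.1 gives

$$OPT\le e^\alpha\sigma(\pi^*)(1,1)+\eta\le e^\alpha\sigma(\pi)(1,1)+\eta\le e^{2\alpha}R(\pi)+\gamma .$$

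Hence $R(\pi)\ge(1-\epsilon)OPT-\gamma$.

Rounding preserves zeros, so by (1) row 1 of every signature in $\mathcal S_T(s,t)$ is supported on columns 0 and 1. Thus $\pi$ also minimizes the $(1,0)$ entry. The same argument gives

$$1-R(\pi)\le e^{2\alpha}(1-OPT)+\gamma\le(1+\epsilon)(1-OPT)+\gamma .$$

The running time follows from (4). □

#### 4.2.2 The General Case

The optimum may be exponentially small in $T$, and then no affordable $\gamma$ is small enough. To handle this, we cut an unreliable walk into pieces and fix the hidden state at every cut. Each cut loses a factor of $d$. Since we cut only pieces that are already very unreliable, the loss is small in the exponent.

For $i,j\in\{1,\dots,d\}$, define the *cost* $c_\pi(i,j)=-\ln A(\pi)(i,j)$. Set

$$\Gamma=4Ld/\epsilon,\qquad\alpha=\epsilon/16,\qquad\eta=\epsilon\,4^{-\Gamma}/64,$$

and compute the signatures with these parameters. For each $m\in\Lambda$, vertices $u,v$ and states $i,j$, we form a list of *offers*. An offer is a walk of length $m$ from $u$ to $v$, together with a *price* that bounds its cost from above.

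- If $m=1$, each edge $e$ from $u$ to $v$ is offered at price $-\ln M_e(i,j)$.
- If $m\ge2$, the witness of each $B\in\mathcal S_m(u,v)$ with $B(i,j)>\eta$ is offered at price $\alpha-\ln(B(i,j)-\eta)$. This bounds its cost by Proposition 4.1.

We round finite prices up to multiples of $\epsilon/8$. An approximate logarithm lets us do so while adding at most $\epsilon/4$.

Let $W_m(u,i;v,j)$ be the minimum of these prices and, when $m\ge2$, of the sums

$$W_{\lfloor m/2\rfloor}(u,i;x,k)+W_{\lceil m/2\rceil}(x,k;v,j)$$

over all vertices $x$ and states $k\in\{1,\dots,d\}$. Since $A(\pi_1\pi_2)(i,j)\ge A(\pi_1)(i,k)A(\pi_2)(k,j)$, every finite value of $W$ comes with a compressed walk whose cost is at most that value.

**Lemma 4.4.** *For every walk $\pi$ of length $m\in\Lambda$ from $u$ to $v$, and all $i,j$,*

$$W_m(u,i;v,j)\le(1+d/\Gamma)^{\lceil\log_2m\rceil}c_\pi(i,j)+\epsilon/2 .$$

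*Proof.* Write $c=c_\pi(i,j)$, which we may assume is finite. We use induction on $m$. The case $m=1$ is immediate.

Suppose that $m\ge2$ and $c\le\Gamma$. By Proposition 4.1,

$$e^{-\alpha}\big(\sigma(\pi)(i,j)-\eta\big)\ge e^{-2\alpha}e^{-c}-2\eta\ge e^{-c}\left(1-\frac\epsilon8-\frac\epsilon{32}\right)\ge e^{-c-\epsilon/4}.$$

So the witness of $\sigma(\pi)$ is offered at a rounded price of at most $c+\epsilon/2$.

Suppose instead that $c>\Gamma$, and split $\pi$ into $\pi_1,\pi_2$. The failure state is absorbing, so $A(\pi)(i,j)$ is a sum of $d$ terms. Hence some state $k$ satisfies $c_{\pi_1}(i,k)+c_{\pi_2}(k,j)\le c+\ln d$. Let $\theta=(1+d/\Gamma)^{\lceil\log_2m\rceil-1}$. By induction,

$$W_m(u,i;v,j)\le\theta(c+\ln d)+\epsilon\le\theta(c+d)+\epsilon/2\le\theta(1+d/\Gamma)c+\epsilon/2 .\qquad\square$$

We can now state the main result.

**Theorem 4.5.** *For a network with $d$ hidden states, a compressed walk of length $T$ from $s$ to $t$ with reliability at least $(1-\gamma)\,OPT^{1+\epsilon}$ can be found deterministically in time*

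$$\mathrm{poly}(N)\,\big(d\log(T/\gamma)/\epsilon\big)^{O(d^3)}.$$

*Proof.* Let $C=-\ln OPT$ and $W=W_T(s,1;t,1)$. We have $(1+d/\Gamma)^L\le e^{\epsilon/4}\le1+\epsilon/2$, so Lemma 4.4 gives

$$C\le W\le(1+\epsilon/2)C+\epsilon/2 .$$

If $W$ is infinite, then $OPT=0$, and we return any witness from $\mathcal S_T(s,t)$. If $2\le W<\infty$, then $C\ge1$, so $W\le(1+\epsilon)C$. In this case we return the walk that comes with $W$.

If $W<2$, then $C<2$ and $OPT>1/8$. We run Theorem 4.3 with parameters $\epsilon/32$ and $\gamma/32$. As $1-OPT\le C$, the resulting walk satisfies

$$R(\pi)\ge OPT\left(1-\frac{\epsilon C}4-\frac\gamma4\right)\ge OPT\,(1-\gamma)\left(1-\frac{\epsilon C}4\right)\ge(1-\gamma)\,OPT^{1+\epsilon}.$$

The last step uses $e^{-y}\le1-y/4$ for $0\le y\le2$. Since $\log(1/\eta)=O(Ld/\epsilon)$, the running time follows from (4). □

**Corollary 4.6.** *In an acyclic network, a path of reliability at least $(1-1/n)\,OPT^{1+\epsilon}$ can be found in time $(d/\epsilon)^{O(d^3)}\mathrm{poly}(N)$.*

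*Proof.* Take $T=n$ and $1/(2n)<\gamma\le1/n$, and use $(\ln n)^c\le c!\,n$ for integers $c\ge1$. □

**Corollary 4.7.** *Fix $d$. Given a probabilistic automaton with $d$ states and a length $T$ in binary, we can find a compressed word of length $T$ whose acceptance probability is within $\epsilon$ of the largest possible for that length. The time is polynomial in the input length and $1/\epsilon$.*

*Proof.* Give $s$ one loop for each letter. Add an edge from $s$ to $t$ that succeeds exactly in the accepting states. Apply Theorem 4.3 with horizon $T+1$ and $\gamma=\epsilon/2$. □

Likewise, Theorem 4.5 applies to the most probable string of length $T$ in a hidden Markov model. There is one loop for each letter, whose $(i,j)$ entry is the probability of emitting that letter and moving from $i$ to $j$.

### 4.3 MULTIPLE HIDDEN VARIABLES AND ADDITIONAL STRUCTURE

In this subsection $G$ is acyclic, and there are many hidden variables with at most $d$ values each. Their distribution is proportional to a product of nonnegative rational tables, so it may be a Bayesian network or a Markov random field. Each edge $e$ has a set of hidden *parents*. Given the hidden variables, the edges survive independently, each with a probability $r_e$ that is tabulated as a function of its parents.

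First suppose that the network meets the hidden variables in order. No bound on the width of the network is needed in this case.

**Corollary 4.8.** *Suppose we are given a path decomposition $B_1,\dots,B_m$ of the graphical model, of width $w$. Suppose also that each edge $e$ is assigned a bag $B_{j(e)}$ containing its parents, and that $j(e)$ never decreases along a path. Then a path of reliability at least $(1-1/n)\,OPT^{1+\epsilon}$ can be found in time $f(d,w,\epsilon)\,\mathrm{poly}(N)$.*

*Proof.* The values of successive bags form a Markov chain with at most $d^{w+1}$ states, whose transition matrices can be computed by junction tree propagation. Build a network on the pairs $(v,j)$. Join $(v,j)$ to $(v,j+1)$ by an edge carrying the $j$th transition matrix. For each edge $e$ from $u$ to $v$, join $(u,j(e))$ to $(v,j(e))$ by an edge carrying the diagonal matrix of $r_e$. Paths from $(s,1)$ to $(t,m)$ correspond to paths from $s$ to $t$ and have the same reliabilities. Now apply Corollary 4.6. □

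Next we allow branching structure. The *joint graph* has as its nodes the vertices of $G$ and the hidden variables. The variables of each table form a clique, and so do the endpoints and parents of each edge.

**Theorem 4.9.** *If the joint graph has treewidth $w\geq 1$, then a path of reliability at least $(1-\gamma)\,OPT^{1+\epsilon}$ can be found in time*

$$\mathrm{poly}(N)\,\big(\log(N/\gamma)/\epsilon\big)^{d^{O(w)}}.$$

*For $\gamma\ge1/(2n)$ this is at most $f(d,w,\epsilon)\,\mathrm{poly}(N)$.*

*Proof.* A tree decomposition of width $O(w)$ can be found in time $2^{O(w)}\mathrm{poly}(N)$ [Robertson and Seymour, 1995]. It can be made rooted and binary, of depth $O(\log N)$, while its width grows by a constant factor [Bodlaender and Hagerup, 1998]. By attaching balanced trees of copied bags, we give each edge of $G$ its own leaf, whose bag contains its endpoints and parents. We also make the root bag empty. The tree has $m=\mathrm{poly}(N)$ nodes and depth $\Delta=O(\log N)$.

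Let $Z_\nu$ be the hidden variables in the bag of a node $\nu$. For a set $F$ of edges assigned to leaves below $\nu$, define the cost table

$$c(z)=-\ln\mathbb E\Big[\prod_{e\in F}r_e\ \Big|\ Z_\nu=z\Big],$$

where $z$ ranges over the values of positive probability. Finite entries are at most $\mathrm{poly}(N)$, because these expectations are rationals of polynomial length. If $\nu$ has children $\nu_1,\nu_2$ with cost tables $c_1,c_2$, the Markov property gives $c=\Phi(c_1,c_2)$, where

$$\Phi(c_1,c_2)(z)=-\sum_{i=1,2}\ln\mathbb E\big[e^{-c_i(Z_{\nu_i})}\mid Z_\nu=z\big].$$

A missing child contributes zero. The conditional probabilities needed here are computed once, by junction tree propagation.

The map $\Phi$ is monotone, and adding a constant to either argument adds that constant to the result. By Jensen's inequality, $\Phi(yc_1,yc_2)\le y\,\Phi(c_1,c_2)$ for $y\ge1$. So relative errors in the two costs do not add up.

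Let $a=\gamma/(2m)$ and $\mu=1+\epsilon/(2\Delta+2)$. Define rounded tables $\tilde c$ from the leaves upward. At each node, compute the table from the rounded tables of the children, or from $r_e$ at a leaf. Evaluate each finite entry $x$ by a fixed procedure that returns a number in $[x,x+a]$, and round this up to the grid $a,a\mu,a\mu^2,\dots$. The result lies in $[x,\mu(x+a)]$. Infinite entries are kept as they are.

At a node of height $j$ whose subtree has $m_\nu$ nodes, induction using the three properties of $\Phi$ gives

$$c\le\tilde c\le\mu^{j+1}(c+m_\nu a). \tag{5}$$

Hence only $O(\log^2(N/\gamma)/\epsilon)$ grid points are used. At the root, $\tilde c\le(1+\epsilon)c+\gamma$.

It remains to ensure that $F$ is a path. The *balance* of a vertex is its outdegree minus its indegree in $F$. In an acyclic graph, $F$ is a path from $s$ to $t$ exactly when the balances are $1$ at $s$, $-1$ at $t$ and $0$ elsewhere. Every subset of a path has balances in $\{-1,0,1\}$.

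At each node we keep one set $F$ for each attainable pair consisting of a rounded table and a vector of balances in $\{-1,0,1\}$ on the bag. When a vertex leaves the bags, we discard the sets that give it the wrong balance. The pair at a node is determined by the pairs at its children, so all attainable pairs can be computed from the leaves upward. There are $(\log(N/\gamma)/\epsilon)^{d^{O(w)}}$ of them at each node.

At the root we return the path of least rounded cost. By (5), its reliability is at least $e^{-\gamma}OPT^{1+\epsilon}$. The last claim of the theorem follows as in Corollary 4.6. □

Theorem 4.5 lets the path influence the hidden state, while Theorem 4.9 does not. This difference is necessary. Call a Bayesian network *steered* if a hidden variable may have, as an additional parent, the edge by which the path leaves a given vertex $v$. In the joint graph we then add $v$ to the clique of that variable's table.

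**Proposition 4.10.** *For steered Bayesian networks, distinguishing $OPT\ge0.9$ from $OPT\le0.1$ is W[1]-hard with parameter $d$, even if the joint graph has treewidth at most 7.*

*Proof.* We amplify by recursive majority, in the manner of Valiant [1984]. Write the chain of Lemma 3.2 as a steered network with one hidden variable per vertex, recording a failure as an extra hidden value. Add an output bit that is 1 if no failure was recorded, and is 1 with probability $g$ otherwise. The largest attainable probability of output 1 is $1/2+g/2$ if $H$ has a $k$-clique. Otherwise it is at most $1/2-g/4$.

Put $3^j$ independent copies in series, and combine their output bits by a complete ternary tree of majority gates. Add a last edge that survives exactly when the root bit is 1. No other edge fails.

Majority is monotone, and it maps three independent bits of mean $1/2+x$ to a bit of mean $1/2+\frac32x-2x^3$. This multiplies $x$ by at least $1.18$ as long as $|x|\le0.4$. So some $j=O(\log(1/g))$ gives the stated gap, and the instance has polynomial size.

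A subtree of gates meets the rest of the joint graph only in its first vertex, its last vertex and its output bit. A gate therefore needs a bag of four vertices and four bits, and each copy of the chain needs only bags of size five. □

## 5 CONCLUSION

We have shown that, for a fixed number of hidden states, the most reliable walk can be approximated in time polylogarithmic in its length, however the hidden state evolves. For acyclic networks this gives a fixed-parameter approximation scheme. A similar scheme exists for graphical models of bounded joint treewidth when the path does not influence the hidden variables, and the problem is W[1]-hard when it does.

The constants in our bounds are far from practical, and the best exponent of $\log T$ remains to be determined. It is $O(d^3)$ by Theorem 4.3 and, under ETH, cannot be $o(d)$. Our results also concern only routes chosen in advance. It would be interesting to know when a polylogarithmic dependence on the horizon remains possible for an agent that receives observations along the way.
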